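\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\CVaR}{\mathrm{CVaR}}

\title{Second-Order Particle Belief Guarantees\\ for POMDPs with a CVaR Immediate Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pariente and Indelman bound the gap between a POMDP with a CVaR immediate cost and its $N$-particle surrogate. Relative to the range of the value, their bound is $\tilde O(d^2/(\alpha\sqrt N))$, where $\alpha$ is the risk level and $d$ bounds the importance weights. The constant $d$ can be exponential in the horizon. We show that at most risk levels it is absent from the leading term. For every POMDP and policy, and for all $\alpha$ outside a fixed set of logarithmic measure $\eta$, particles drawn from the root belief give a gap of
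\[
O\Big(\sqrt{\ln(e/\delta)/(\alpha N)}+d/(\eta\alpha N)\Big)
\]
with probability $1-\delta$. At the remaining levels the second term is replaced by $\sqrt{d/(\alpha N)}$. Matching lower bounds show that both statements are optimal up to universal constants. The results allow the surrogate to generate observations from its own particles, and they extend to unbounded weights such as those of Gaussian sensors. Under an action-gap condition they also cover optimal values, and an agent that acts on its particle belief has expected regret $O(1/N)$.
\end{abstract}

\section{Introduction}

An online POMDP planner usually represents each belief by finitely many weighted particles. It therefore solves a surrogate problem, the particle belief MDP (PB-MDP) of Lim et al.~\cite{lim}. Pariente and Indelman~\cite{pi} make such planners risk-averse by charging, at each step, the Conditional Value-at-Risk (CVaR) of the state cost under the belief. Their central result, \cite[Theorem~5.2]{pi}, bounds the difference between the value of a policy in the POMDP and in the surrogate.

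That bound multiplies the Monte Carlo rate $N^{-1/2}$ by $1/\alpha$ and by a power of the largest importance weight $d$. It is informative only when $N$ exceeds $(d/\alpha)^2$. The weights are products of likelihoods, so $d$ can grow exponentially with the depth. With a Gaussian prior and sensor, $d$ is infinite.

The argument in \cite{pi} bounds the error of each future particle belief in absolute value. A value function, however, averages these errors over all future observations, and we show that they cancel to first order. Two effects survive. One is the sampling error of the root particles, which does not involve $d$. The other comes from beliefs under which some cost threshold is exceeded with probability very close to $\alpha$. We call these \emph{ties}. A given problem cannot have many ties at many different risk levels. This leads to four contributions:
\begin{enumerate}
\item \textbf{A second-order approximation bound.} The weight bound enters as $d/(\alpha N)$ at most risk levels, and at worst as $\sqrt{d/(\alpha N)}$ (Theorem~\ref{thm:main}). No smoothness, mixing or margin assumption is added.
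\item \textbf{Matching lower bounds.} The dependence on the particle count, the weights, the risk level, the confidence, the horizon and the size of the exceptional set is optimal (Theorem~\ref{thm:lower}).
\item \textbf{Unbounded weights.} A second moment, averaged over observations, can replace $d$. Under this condition ties are exactly what causes a bias of order $N^{-1/2}$ (Theorem~\ref{thm:unbounded}).
\item \textbf{Optimal values and regret.} Under an action-gap condition, the weights are a second-order effect for planning as well (Theorem~\ref{thm:optimal}).
\end{enumerate}
Throughout, $C$ and $c_1,c_2,\dots$ are positive universal constants, and $C$ may change between occurrences.

\section{Preliminaries}

\subsection{Conditional Value-at-Risk}

For $\alpha\in(0,1]$, let $\CVaR_\alpha(\xi)\triangleq\inf_w\{w+\alpha^{-1}\E(\xi-w)^+\}$ \cite{ru}. If $\xi\in[0,1]$, we may restrict to $w\in[0,1]$, where the objective equals $\int_0^w 1\,dy+\int_w^1\alpha^{-1}P(\xi>y)\,dy$. Hence
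\begin{equation}\label{eq:choquet}
\CVaR_\alpha(\xi)=\int_0^1\psi\big(P(\xi>y)\big)\,dy,\qquad \psi(p)\triangleq\min\{1,p/\alpha\}.
\end{equation}

\subsection{Partially Observable Markov Decision Process}

The POMDP $M$ has standard Borel state and observation spaces, a finite action set $A$, a transition kernel $\mathcal T$, and an observation density $O(z\mid x)$ with respect to a $\sigma$-finite measure. The cost $c(x,a)$ lies in $[c_{\min},c_{\max}]$, and $\Delta\rho\triangleq c_{\max}-c_{\min}>0$.

We count time $k=0,\dots,D$ from the node being evaluated. Its belief is $b_0$, and its action $a_0=a$ is fixed. For a discount $\gamma\in(0,1]$, put $G\triangleq\sum_{k=0}^D\gamma^k$. The history $h_k=(a_0,z_1,\dots,a_{k-1},z_k)$ determines the exact belief $b_k$. A \emph{policy} is a measurable rule $a_k=\pi(h_k)$, $k\ge1$. As in the proof in \cite{pi}, the same rule is applied to the history in both models.

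\subsection{Particle Belief MDP}\label{sec:pb}

The root particles $\x=(x_0^1,\dots,x_0^N)$ are drawn independently from a law $q_0$ and weighted by $r_0=db_0/dq_0\le d_0$. At the root of a search tree, $q_0=b_0$ and $d_0=1$. General $q_0$ covers the interior nodes allowed in \cite{pi}, where we regard the past path as part of the state.

At each step the particles move independently through $\mathcal T$, and each weight is multiplied by $O(z_{k+1}\mid x^i_{k+1})$. There is no resampling. The normalized weighted empirical measure is $\bar b_k$. Three rules for generating $z_{k+1}$ appear in the literature:
\begin{itemize}
\item[(F)] \emph{Fresh} \cite{lim}: choose a particle by weight and observe an independently simulated successor of it.
\item[(S)] \emph{Shared} \cite{ki}: choose a particle by weight and observe the successor that it actually moves to.
\item[(C)] \emph{Coupled} \cite[Appendix~E.1]{pi}: take the observation from an independent run of the true POMDP.
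\end{itemize}
Planners simulate (F) or (S), whereas the analysis in \cite{pi} uses (C). Our fixed-policy results hold for all three. If every weight vanishes, the surrogate pays an arbitrary fixed cost in $[c_{\min},c_{\max}]$ from then on.

For a history $h$ of length $k$ with positive marginal likelihood, let $q_h$ be the law of a particle path $x_{0:k}$ under the actions in $h$. The posterior law of the true path is $\mu_h=r_hq_h$, where
\[
r_h(x_{0:k})\propto r_0(x_0)\prod_{j=1}^kO(z_j\mid x_j),\qquad \int r_h\,dq_h=1.
\]
The divergence condition of \cite{lim}, assumed in \cite{pi} with $d=d_\infty^{\max}$, is
\begin{equation}\label{eq:LR}
r_h\le d\quad q_h\text{-a.s., for every such history of length at most }D.
\end{equation}
Under it we may take $d_0\le d$.

\section{Problem Formulation}

Let $c_\alpha(b,a)$ be the $\CVaR_\alpha$ of $c(x,a)$ for $x\sim b$, and let $\rho_\alpha(\bar b,a)\triangleq c_\alpha(\bar b,a)$. Write $\E^{\rm F}_\x$, $\E^{\rm S}_\x$ and $\E_\x$ for expectation given the root particles under (F), (S) and (C). Let $\tilde\E_\x$ be whichever of them defines the surrogate. A plain $\E$ is $\E_\x$ averaged over $\x$. The two values are
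\[
Q_M^\pi\triangleq\E\sum_{k=0}^D\gamma^kc_\alpha(b_k,a_k),\qquad
Q_{M_P}^\pi\triangleq\tilde\E_\x\sum_{k=0}^D\gamma^k\rho_\alpha(\bar b_k,a_k).
\]
The second is random through $\x$. Our goal is to determine the size of $|Q^\pi_M-Q^\pi_{M_P}|$.

The answer involves the \emph{tie measure} $\nu$. Draw a depth $k$ with probability $\gamma^k/G$, a true history $h_k$ under $\pi$, and a threshold $y$ uniformly from $[c_{\min},c_{\max}]$. Then $\nu$ is the law of the tail probability
\[
p_y\triangleq b_k\{x:c(x,a_k)>y\}.
\]
It is a probability measure on $[0,1]$ that depends on neither $\alpha$ nor $N$.

\subsection{Comparison with Prior Guarantees}

We state gaps relative to $\Delta\rho\,G$.
\begin{enumerate}
\item \textbf{Particle belief approximation.} Lim et al.~\cite{lim} treat risk-neutral optimal values through an inequality that requires $N$ of order at least $d^2$. Caduri Kalif and Indelman~\cite{ki} use that result as an input to robust planning. For CVaR costs, \cite[Theorem~5.2]{pi} states the gap $\tilde O(d^2/(\alpha\sqrt N))$; its argument allows $d$ in place of $d^2$. Bayraktar et al.~\cite{behz} study particle approximation for controlled filtering in continuous time.
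\item \textbf{Monte Carlo estimation.} The rate $(\alpha N)^{-1/2}$ is known for the CVaR of one unweighted sample \cite{brown,wg}. Self-normalized importance sampling of a bounded mean has bias $O(1/N)$, with a constant given by the second moment of the weights \cite{apss}. Nested simulation of risk has bias $O(1/N)$ under density assumptions \cite{gj}. The principle that few near-ties give fast rates comes from plug-in classification \cite{at} and the action-gap literature \cite{far}.
\item \textbf{This work.} We prove a cancellation of this kind for the sequential surrogate, with high probability and with no horizon factor beyond $G$. The main obstacle is rule (F), under which the particle weights are in general not the posterior of the process that generates the observations. A maximal inequality takes the place of a density assumption.
\end{enumerate}

\section{Particle Belief Approximation Guarantees}

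In the following definitions, in Proposition~\ref{prop:abstract} and in all proofs, costs are rescaled to $[0,1]$. Fix a depth $k$ and set
\[
w_k^i\triangleq r_{h_k}(x^i_{0:k}),\qquad
W_k\triangleq\frac1N\sum_iw_k^i,\qquad
S_y\triangleq\frac1N\sum_iw^i_k\one\{c(x_k^i,a_k)>y\}.
\]
Thus $S_y/W_k$ is the particle estimate of $p_y$. We measure the quality of the root particles by the discrepancy $H_k(\x)\triangleq(\E_\x\Xi_k)^{1/2}$, where
\[
\Xi_k\triangleq\phi(W_k)+\int_0^1\phi_y\,dy,\qquad
\phi(w)\triangleq\frac{(w-1)^2}{w+1},\qquad
\phi_y\triangleq\frac{(S_y-p_y)^2}{S_y+p_y+\alpha}.
\]
The effect of ties is recorded by
\[
R_k(\x)\triangleq\E_\x\int_0^1Y_y^+\,dy,\qquad
Y_y\triangleq\begin{cases}W_k-S_y/\alpha,&p_y\ge\alpha,\\ S_y/\alpha-W_k,&p_y<\alpha.\end{cases}
\]
Note that $Y_y>0$ only when $\alpha$ lies between $p_y$ and its estimate. Finally, let
\[
e_k(\x)\triangleq\tilde\E_\x\rho_\alpha(\bar b_k,a_k)-\E c_\alpha(b_k,a_k),
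\qquad\text{so that}\qquad Q^\pi_{M_P}-Q^\pi_M=\sum_k\gamma^ke_k.
\]
The next proposition splits $e_k$ into an i.i.d.\ average, the tie term, and a remainder that is \emph{quadratic} in the discrepancy. It does not use \eqref{eq:LR}.

\begin{proposition}[Abstract Expansion]\label{prop:abstract}
For every policy and each observation rule there is a function $g_k$, independent of $N$, with
\[
\int g_k\,dq_0=0,\qquad |g_k|\le d_0/\alpha,\qquad \int g_k^2\,dq_0\le2d_0/\alpha,
\]
such that for almost every $\x$ with $W_0>0$,
\begin{equation}\label{eq:expansion}
\bigg|e_k-\frac1{W_0}\bigg(\frac1N\sum_{i=1}^Ng_k(x_0^i)-R_k\bigg)\bigg|\le\frac{CH_k^2}{\sqrt\alpha}.
\end{equation}
\end{proposition}

\begin{proof}
Abbreviate the two depth-$k$ costs by $\rho_\alpha$ and $c_\alpha$. By \eqref{eq:choquet}, $W_k\rho_\alpha=\int_0^1\min\{W_k,S_y/\alpha\}\,dy$, and
\[
\min\{W_k,S_y/\alpha\}=W_k\one\{p_y\ge\alpha\}+\alpha^{-1}S_y\one\{p_y<\alpha\}-Y_y^+.
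\]
Therefore $\E_\x[W_k\rho_\alpha]=N^{-1}\sum_ig^1(x_0^i)-R_k$, where, for one particle started at $x$ under (C),
\[
g^1(x)\triangleq\E_x\bigg[w_k\int_0^1\Big(\one\{p_y\ge\alpha\}+\alpha^{-1}\one\{p_y<\alpha,\ c(x_k,a_k)>y\}\Big)dy\bigg].
\]
Put $g^0(x)=r_0(x)\,\E c_\alpha$ for (F) and (S), and $g^0(x)=\E_x[w_kc_\alpha]$ for (C). By Lemma~\ref{lem:mart}, $0\le g^1\le d_0/\alpha$ and $0\le g^0\le d_0$. Since $r_hq_h=\mu_h$, both have $q_0$-mean $\E c_\alpha\le1$. Hence $g_k=g^1-g^0$ has the stated properties.

The law of (S) has density $W_k/W_0$ with respect to that of (C), by Lemma~\ref{lem:mart}. For (S), the left side of \eqref{eq:expansion} is therefore zero. For (C) it equals $|(\E_\x-\E^{\rm S}_\x)(\rho_\alpha-c_\alpha)|$. For (F) it is at most
\[
|(\E^{\rm F}_\x-\E^{\rm S}_\x)(\rho_\alpha-c_\alpha)|+|(\E^{\rm F}_\x-\E^{\rm S}_\x)c_\alpha|.
\]
Lemma~\ref{lem:sens} gives $\E_\x(\rho_\alpha-c_\alpha)^2\le8H_k^2/\alpha$, and $c_\alpha$ is a function of $h_k$. Lemma~\ref{lem:mismatch} now bounds each of these terms by $CH_k^2/\sqrt\alpha$.
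\end{proof}

The \emph{logarithmic measure} of a set $\mathcal E\subset(0,1]$ is $\int_{\mathcal E}d\alpha/\alpha$. A set of logarithmic measure $\eta$ occupies at most a fraction $\eta$ of every interval $(0,\beta]$. For $\delta\in(0,1)$ define
\[
\eps_0\triangleq\sqrt{\frac{d_0\ln(e/\delta)}{\alpha N}},\qquad \eps\triangleq\sqrt{\frac d{\alpha N}}.
\]

\begin{theorem}[Second-Order POMDP--PB-MDP Approximation]\label{thm:main}
Assume \eqref{eq:LR}, and fix a policy $\pi$ and an observation rule. For all $\alpha$, $N$ and $\delta$, with probability at least $1-\delta$,
\begin{equation}\label{eq:main}
|Q^\pi_M-Q^\pi_{M_P}|\le C\,\Delta\rho\,G\bigg(\eps_0+\eps^2+\eps\int e^{-|p/\alpha-1|/(4\eps)}\,\nu(dp)\bigg).
\end{equation}
On the same event the following bounds hold.
\begin{enumerate}
\item[(a)] At every risk level, $|Q^\pi_M-Q^\pi_{M_P}|\le C\,\Delta\rho\,G\,(\eps_0+\eps)$.
\item[(b)] For each $\eta\in(0,1]$ there is a set $\mathcal E_\eta$ of logarithmic measure at most $\eta$, determined by $\nu$ and $\eta$ alone, such that for $\alpha\notin\mathcal E_\eta$,
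\[
|Q^\pi_M-Q^\pi_{M_P}|\le C\,\Delta\rho\,G\bigg(\sqrt{\frac{d_0\ln(e/\delta)}{\alpha N}}+\frac{d}{\eta\,\alpha N}\bigg).
\]
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
Bernstein's inequality controls the average in \eqref{eq:expansion}. A root particle has expected future weight at most $d_0$, however large $d$ is. This limits its influence on $H_k$ and $R_k$ (Lemma~\ref{lem:conc}). A Chernoff bound shows that $\E R_k$ is governed by tail probabilities within relative distance $O(\eps)$ of $\alpha$. The Hardy--Littlewood inequality, applied on the scale $\ln p$, gives (b). The complete proof is in Appendix~\ref{app:main}.
\end{proof}

\begin{corollary}[End-to-End Guarantee]
Suppose $|\hat Q-Q^\pi_{M_P}|\le\eps_{\rm est}$ with probability at least $1-\delta'$. Then, with probability at least $1-\delta-\delta'$, each bound of Theorem~\ref{thm:main} holds for $|Q^\pi_M-\hat Q|$ after adding $\eps_{\rm est}$.
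\end{corollary}

\begin{proof}
Intersect the two events and add the two errors.
\end{proof}

\begin{remark}[Particle counts]
Let $d_0=1$. For a gap of $\zeta\,\Delta\rho\,G$, the bound in \cite{pi} asks for $\tilde O(d^4/(\alpha\zeta)^2)$ particles, or $\tilde O(d^2/(\alpha\zeta)^2)$ in its stronger form. Parts (a) and (b) ask for
\[
O\Big(\frac{d+\ln(e/\delta)}{\alpha\zeta^2}\Big)\qquad\text{and}\qquad
O\Big(\frac{\ln(e/\delta)}{\alpha\zeta^2}+\frac{d}{\eta\alpha\zeta}\Big).
\]
In the range $N\ge(d/\alpha)^2$, where the earlier bound is informative, the last term in (b) is at most $1/(\eta\sqrt N)$. In that range (b) gives a guarantee that does not contain $d$ at all.
\end{remark}

\section{Optimality of the Guarantees}

\begin{theorem}[Matching Lower Bound]\label{thm:lower}
There are universal constants $c_1,\delta_*,C_*>0$ with the following property. Let $\gamma\ge1/2$, $D\ge1$, $1\le d_0\le d$, $\beta\in(0,1/4]$, $\eta\in(0,1]$, $\delta\le\delta_*$ and $N\ge C_*(d+d_0\ln(1/\delta))/\beta$. There are a one-action POMDP and a law $q_0$, satisfying \eqref{eq:LR} and $r_0\le d_0$, such that for each observation rule and every $\alpha\in[\beta,(1+\eta)\beta]$,
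\[
P\Big(|Q^\pi_M-Q^\pi_{M_P}|\ge c_1\,\Delta\rho\,G\big(\eps_0+\min\{\eps,\ \eps^2/\eta\}\big)\Big)\ge\delta.
\]
\end{theorem}

Taking $\eta\le\eps$ shows that Theorem~\ref{thm:main}(a) is optimal. The interval of risk levels has logarithmic measure greater than $\eta/2$, so no exceptional set of measure $\eta/2$ covers it. Thus the smaller of the bounds (a) and (b) is optimal for every $\eta$. The proof is in Appendix~\ref{app:lower}.

\section{Guarantees for Unbounded Weights and for Planning}

\subsection{Unbounded Weights}

Let $K_\alpha(h)$ be the $\CVaR_\alpha$ of the ratio $r_h$ under the posterior $\mu_h$, and put
\[
\kappa(\alpha)\triangleq\max_{k\le D}\E K_\alpha(h_k).
\]
This function is nonincreasing, and $\kappa(1)=\max_k\E(w_k^1)^2$. Moreover, $\kappa(\alpha)\le\min\{d,\kappa(1)/\alpha\}$. For example, take a static state with prior $q_0=b_0=\mathcal N(0,s)$, observed at each step in independent standard Gaussian noise. No finite $d$ satisfies \eqref{eq:LR}, while a Gaussian integral gives $\kappa(1)=1+Ds$.

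\begin{theorem}[Approximation without a Weight Bound]\label{thm:unbounded}
Replace \eqref{eq:LR} by $\kappa(1)<\infty$. For each observation rule the following hold.
\begin{enumerate}
\item[(a)] Theorem~\ref{thm:main}(a) holds with $\kappa(\alpha)$ in place of $d$.
\item[(b)] For each $N$, $\beta\le1/2$ and $\eta\in(0,1]$, the bound in Theorem~\ref{thm:main}(b) holds with $\kappa(\beta)$ in place of $d$, for every $\alpha\in[\beta,2\beta]$ outside a deterministic set of length at most $\eta\beta$.
\item[(c)] If $\nu\{\alpha\}=0$, which excludes only countably many levels, then $\sqrt N(Q^\pi_{M_P}-Q^\pi_M)$ converges in law to a centered Gaussian of variance at most $2d_0(\Delta\rho\,G)^2/\alpha$. If instead $\nu\{\alpha\}>0$, $\alpha<1$ and $q_0=b_0$, then $\liminf_N\sqrt N\,\E[Q^\pi_M-Q^\pi_{M_P}]>0$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:unbounded}.

\subsection{Optimal Values and Regret}

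Under (F) or (S) the surrogate is an MDP. Let $Q^*_M$ and $Q^*_{M_P}$ be the optimal values given the root action. Optimization introduces a second kind of tie, between actions. Let $\pi^*$ be optimal for $M$ at level $\alpha$. Let $\Gamma_k$ be the difference between the second-smallest and the smallest optimal action value of $M$ at $(k,b_k)$.

\begin{theorem}[Planning]\label{thm:optimal}
Assume \eqref{eq:LR}, $|A|\ge2$, and rule (F) or (S). Suppose that for some $m\ge1$, under $\pi^*$,
\begin{equation}\label{eq:margin}
P(\Gamma_k\le s\,\Delta\rho\,G)\le ms\qquad\text{for all }s>0\text{ and }1\le k\le D.
\end{equation}
Put $\eps_A\triangleq mG(1+D\ln|A|)\,d/(\alpha N)$.
\begin{enumerate}
\item[(a)] Consider an agent in $M$ that updates its particles with the real observations and, for $k\ge1$, plays an optimal PB-MDP action at $\bar b_k$. Its expected discounted CVaR cost is at most $Q^*_M+C\,\Delta\rho\,G\,\eps_A$.
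\item[(b)] For each $\eta\in(0,1]$ there is a set of logarithmic measure at most $\eta$, determined by $M$, the root action and $\eta$, such that for $\alpha$ outside it,
\[
\E|Q^*_M-Q^*_{M_P}|\le C\,\Delta\rho\,G\bigg(\sqrt{\frac{d_0}{\alpha N}}+\frac d{\eta\,\alpha N}+\eps_A\bigg).
\]
\end{enumerate}
\end{theorem}

Part (b) allows $\pi^*$ to change with $\alpha$. The proof is in Appendix~\ref{app:optimal}.

\section{Conclusion}

For a fixed policy, the error of a CVaR cost particle surrogate consists of root sampling error, a tie term and a quadratic remainder. Weights accumulated after the root affect the leading order only through ties, and ties are rare at most risk levels. The resulting bounds are optimal up to constants.

\paragraph{Limitations and future work.}
The results are theoretical, and the constants have not been optimized. Deciding whether a prescribed $\alpha$ is exceptional requires information about $\nu$. Without it, one has Theorem~\ref{thm:main}(a), or (b) at a randomly chosen level. Theorem~\ref{thm:optimal} needs the extra condition \eqref{eq:margin}, holds in expectation, and is not claimed to be sharp in the horizon. Filters with resampling are not covered.

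\appendix

\section{Comparing the Observation Rules}

\subsection{The Weight Martingale}

Represent each transition and observation as a measurable function of its arguments and an independent uniform variable. Let $\omega$ collect the initial state and the noise of the true system, and give each particle its own noise. This constructs process (C) for all action sequences on one space. We repeatedly use the following fact:
\begin{equation}\label{eq:iid}
\text{under a policy, $\omega$ determines $h_k$, and given $\omega$ the particle paths are i.i.d.\ with law $q_{h_k}$.}
\end{equation}
In \eqref{eq:iid} the root particles are random.

Let $\F_j$ be generated by $h_j$ and the particle paths up to time $j$, and let $\F_{j-1/2}=\F_{j-1}\vee\sigma(z_j)$. A \emph{strategy} chooses $a_j$ as an $\F_j$-measurable function, so it may inspect the particles. Let $o_j$ be the true predictive density of $z_j$, and define
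\[
\bar O(z\mid x,a)=\int O(z\mid x')\,\mathcal T(dx'\mid x,a),\qquad
w^i_{j-1/2}=w^i_{j-1}\frac{\bar O(z_j\mid x^i_{j-1},a_{j-1})}{o_j(z_j)}.
\]
Let $W_{j-1/2}$ be the average of the $w^i_{j-1/2}$. The change of measure for (S) below is of the kind used in particle MCMC \cite{adh}.

\begin{lemma}[Weights as Densities]\label{lem:mart}
Outside a $q_0$-null set of starting points, and for every strategy, $w_0^i,w^i_{1/2},w^i_1,\dots$ is a martingale under (C). When $W_{j-1}>0$, the law of step $j$ has density $W_{j-1/2}/W_{j-1}$ under (F), and $W_j/W_{j-1}$ under (S), with respect to its law under (C).
\end{lemma}

\begin{proof}
Given $\F_{j-1}$, the observation has density $o_j$ and is independent of the particle moves. Since $w^i_j=w^i_{j-1}O(z_j\mid x^i_j)/o_j(z_j)$, we have $\E[w^i_j\mid\F_{j-1/2}]=w^i_{j-1/2}$. Integrating over $\{o_j>0\}$ gives $\E[w^i_{j-1/2}\mid\F_{j-1}]\le w^i_{j-1}$.

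For a fixed action sequence, \eqref{eq:iid} gives $\E w^i_j=\E w^i_{j-1}=1$, so this inequality is almost surely an equality. There are finitely many sequences. Equality therefore holds for all of them at once, and hence for any strategy.

The stated densities are the ratios of the observation densities on $\{o_j>0\}$. They have conditional mean one, so there is no singular part.
\end{proof}

We discard this null set from now on. The function $\phi(w)=w-3+4/(w+1)$ is convex, so
\begin{equation}\label{eq:root}
\phi(W_0)\le\E_\x\phi(W_k)\le H_k^2,\qquad W_0\le3+H_k^2,\qquad \phi\ge\tfrac16\ \text{on }[0,\tfrac12].
\end{equation}

\subsection{Second-Order Comparison}

\begin{lemma}[Observation Mismatch]\label{lem:mismatch}
Let $\chi^2=\E_\x\phi(W_k)$.
\begin{enumerate}
\item[(i)] For every strategy and every $\F_k$-measurable $f$ with $|f|\le1$,
\[
|(\E^{\rm F}_\x-\E_\x)f|+|(\E^{\rm S}_\x-\E_\x)f|\le C\big(\chi\,(\E_\x f^2)^{1/2}+\chi^2\big).
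\]
\item[(ii)] If the strategy is a policy and $f$ is a function of $h_k$ with $|f|\le1$, then $|(\E^{\rm F}_\x-\E^{\rm S}_\x)f|\le C\chi^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Normalization.} If $W_0<1/2$, then $\chi^2\ge1/6$ and both claims are trivial. Otherwise, the inequalities
\[
(\sqrt u-\sqrt v)^2\le\frac{(u-v)^2}{u+v}\le2(\sqrt u-\sqrt v)^2
\]
give $\phi(W_k/W_0)\le8(\phi(W_k)+\phi(W_0))$, which has mean at most $16\chi^2$. Dividing all weights by $W_0$, we may assume $W_0=1$.

\textbf{Stopping.} Let $L_j=\prod_{i\le j}W_{i-1/2}/W_{i-1}$. Let $\tau$ be the first integer $j$ with $\max\{|W_j-1|,|L_j-1|\}>1/2$, capped at $k$. Only $L_0,\dots,L_\tau$ will be used. By Lemma~\ref{lem:mart}, the laws (F) and (S) have densities $L_\tau$ and $W_\tau$ on $\F_\tau$. Put
\[
U=\max_{j\le\tau}\max\{|W_j-1|,|L_j-1|\},\qquad\theta(t)=\min\{t^2,|t|\}.
\]
We claim that
\begin{equation}\label{eq:U}
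\E_\x\theta(U)\le C\chi^2.
\end{equation}
For $0\le w\le3/2$ and $t\ge-w$,
\[
\phi(w+t)-\phi(w)-\phi'(w)t=\frac{4t^2}{(w+1)^2(w+1+t)}\ge\frac{\theta(t)}6,
\]
and the left side is nonnegative for all $w\ge0$. Along the martingale $W$, taken in half steps or in whole steps, the expectations of these convexity remainders sum to $\chi^2$. Hence the martingale differences
\[
\xi_j=(W_{j-1/2}-W_{j-1})\one\{j\le\tau\}
\]
satisfy $\sum_j\E_\x\theta(\xi_j)\le6\chi^2$, and so do the differences $(W_j-W_{j-1})\one\{j\le\tau\}$.

Write $\xi_j=\xi_j'+\xi_j''$, where the two parts are $\xi_j\one\{|\xi_j|\le1\}$ and $\xi_j\one\{|\xi_j|>1\}$, each centered given $\F_{j-1}$. Then
\begin{equation}\label{eq:split}
\sum_j\E_\x(\xi_j')^2\le6\chi^2,\qquad\sum_j\E_\x|\xi_j''|\le12\chi^2.
\end{equation}
Set $v_j=L_{j-1}/W_{j-1}$ for $j\le\tau$ and $v_j=1$ otherwise. This sequence is predictable and lies in $[0,3]$, and $L_{j\wedge\tau}-1=\sum_{i\le j}v_i\xi_i$. Apply Doob's $L^2$ inequality to the $\xi'$ part and the triangle inequality to the $\xi''$ part. Since $\theta(s+t)\le4s^2+4|t|$, we get $\E_\x\theta(\max_{j\le\tau}|L_j-1|)\le C\chi^2$. The same argument applies to the whole-step differences of $W$. This proves \eqref{eq:U}.

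On $\{\tau<k\}$ we have $U>1/2$, so $L_\tau+W_\tau\le12\,\theta(U)$. This event thus has probability at most $C\chi^2$ under both (F) and (S). Consequently
\begin{equation}\label{eq:stopped}
|\E_\x^{\rm F}f-\E_\x[L_\tau f]|+|\E_\x^{\rm S}f-\E_\x[W_\tau f]|\le C\chi^2.
\end{equation}

\textbf{Part (i).} Splitting at $U=1$ gives
\[
\E_\x[U|f|]\le(\E_\x\theta(U))^{1/2}(\E_\x f^2)^{1/2}+\E_\x\theta(U).
\]
Combine this with \eqref{eq:U} and \eqref{eq:stopped}.

\textbf{Part (ii).} We have the identity
\[
L_\tau-W_\tau=\sum_j(v_j-1)\xi_j-\sum_j\one\{j\le\tau\}(W_j-W_{j-1/2}).
\]
Condition on $\omega$ and on the particle paths up to time $j-1$. Under a policy this fixes $f$ and $\one\{j\le\tau\}$, while $W_j-W_{j-1/2}$ has conditional mean zero. The second sum therefore contributes nothing to $\E_\x[(L_\tau-W_\tau)f]$.

In the first sum, $|v_j-1|\le4\min\{U,1/2\}$. By \eqref{eq:split}, its $\xi''$ part has $L^1$ norm at most $24\chi^2$. For the $\xi'$ part we use Davis's inequality \cite{davis}: the $L^1$ norm of a martingale started at zero is at most a universal constant times that of its square function. With Cauchy--Schwarz, \eqref{eq:U} and \eqref{eq:split}, it gives
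\[
\E_\x\Big|\sum_j(v_j-1)\xi_j'\Big|\le C\,\E_\x\Big[\min\{U,1\}\Big(\sum_j(\xi'_j)^2\Big)^{1/2}\Big]\le C\chi^2.
\]
Together with \eqref{eq:stopped}, this proves (ii).
\end{proof}

\section{CVaR Sensitivity and Root Concentration}

When $k$ and $y$ are fixed, we write $W,S,p,Y$ for $W_k,S_y,p_y,Y_y$.

\begin{lemma}[CVaR Sensitivity]\label{lem:sens}
Pointwise, $(\rho_\alpha(\bar b_k,a_k)-c_\alpha(b_k,a_k))^2\le8\,\Xi_k/\alpha$.
\end{lemma}

\begin{proof}
If $W=0$, then $\Xi_k\ge1$. Let $W>0$. Since $\psi$ is concave and nondecreasing, with $\psi(0)=0$ and $\psi\le1$,
\[
|\psi(S/W)-\psi(S)|^2\le\min\{1,|W-1|\}^2\le3\phi(W).
\]
Next, $\psi(S)=\psi(p)$ unless $\min\{S,p\}<\alpha$. In that case $S+p+\alpha\le|S-p|+3\alpha$, so
\[
|\psi(S)-\psi(p)|^2\le\min\{1,|S-p|/\alpha\}^2\le4\phi_y/\alpha.
\]
Thus $|\psi(S/W)-\psi(p)|^2\le6\phi(W)+8\phi_y/\alpha$. Integrate over $y$, using \eqref{eq:choquet} and Jensen's inequality.
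\end{proof}

For an event $E$ with $\mu_h(E)=p$ and any $w\ge0$,
\[
\int_Er_h\,d\mu_h\le wp+\int(r_h-w)^+d\mu_h\le\max\{p,\alpha\}\Big(w+\frac1\alpha\int(r_h-w)^+d\mu_h\Big).
\]
Minimizing over $w$ and using \eqref{eq:iid}, we obtain, under a policy,
\begin{equation}\label{eq:var}
\E[(S-p)^2\mid\omega]\le\frac{\max\{p,\alpha\}K_\alpha(h_k)}N,\qquad
\E[(W-1)^2\mid\omega]\le\frac{K_\alpha(h_k)}N,\qquad
\E H_k^2\le\frac{2\kappa(\alpha)}N.
\end{equation}

Let $\|\cdot\|_\ell$ be the $L^\ell$ norm over the root particles. For a function $F(\x)$, let $F_i'$ be its value after $x_0^i$ is replaced by an independent copy. Put $V^+(F)=\sum_i\E[((F-F_i')^+)^2\mid\x]$. Theorem~2 of Boucheron et al.~\cite{bblm} gives
\begin{equation}\label{eq:bblm}
\|(F-\E F)^+\|_\ell\le\sqrt{3\ell}\,\big\|\sqrt{V^+(F)}\big\|_\ell\qquad\text{for all real }\ell\ge2.
\end{equation}

\begin{lemma}[Root Concentration]\label{lem:conc}
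Under a policy, for $\ell\ge2$,
\[
\|H_k\|_\ell\le C\sqrt{\frac{\kappa(\alpha)+d_0\ell}N},\qquad
\|R_k\|_\ell\le\E R_k+C\sqrt{\frac{d_0\ell}{\alpha N}}+C\,\frac{\kappa(\alpha)+d_0\ell}{\alpha N}.
\]
\end{lemma}

\begin{proof}
Run the replacement particle alongside the others, with independent noise. The history is unaffected. Let $w^i,s^i$ be the summands of particle $i$ in $W,S$, and let $w',s'$ be those of its replacement. Given the starting points, each of these has mean at most $d_0$, by Lemma~\ref{lem:mart}. If we also average over the replacement's starting point, then $w'$ and $s'$ have conditional means $1$ and $p$ given everything else.

\textbf{The discrepancy.} For $b\ge0$ with $p+b>0$, the function $f(S)=(S-p)^2/(S+p+b)$ is convex on $[0,\infty)$. It satisfies
\[
f'(S)=\frac{(S-p)(S+3p+2b)}{(S+p+b)^2},\qquad f'(S)^2(S+p)\le9f(S).
\]
The term $\phi_y$ has this form with $b=\alpha$. So does $\phi(W)$, with $(S,p,b,s^i,s')=(W,1,0,w^i,w')$, and we treat it as one extra index $y$ of unit mass. Let $\langle\cdot\rangle$ denote integration over $y$ together with expectation given the starting points. Then $H_k^2=\langle f(S)\rangle$. By convexity and Cauchy--Schwarz,
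\[
\big((H_k^2-(H_{k,i}')^2)^+\big)^2\le\frac{\langle|f'(S)|(s^i+s')\rangle^2}{N^2}\le\frac{4d_0}{N^2}\langle f'(S)^2(s^i+s')\rangle.
\]
Summing over $i$ and averaging over the replacement gives at most
\[
\frac{4d_0}N\langle f'(S)^2(S+p)\rangle\le\frac{36d_0H_k^2}N.
\]
Since $H(H-H')^+\le(H^2-H'^2)^+$ for $H,H'\ge0$, it follows that $V^+(H_k)\le36d_0/N$. Now apply \eqref{eq:var} and \eqref{eq:bblm}.

\textbf{The tie term.} Here $\langle\cdot\rangle$ omits the extra index. Put
\[
(u_i,u)=\begin{cases}(\alpha w^i+s',\ \alpha W+p),&p\ge\alpha,\\ (s^i+\alpha w',\ S+\alpha),&p<\alpha.\end{cases}
\]
Convexity of the positive part gives $R_k-R'_{k,i}\le\langle\one\{Y>0\}u_i\rangle/(\alpha N)$. Since $\langle u_i\rangle\le2d_0$,
\[
V^+(R_k)\le\frac{2d_0}{\alpha^2N}\langle\one\{Y>0\}u\rangle.
\]
The inequality $|S-p|\le\phi_y+(S+p+\alpha)/4$ implies $\max\{S,p\}\le2\min\{S,p\}+2\phi_y+\alpha$. If $p\ge\alpha$ and $Y>0$, then $S<\alpha W$, so $u\le3\alpha W+2\phi_y+\alpha$. If $p<\alpha$, then $u\le4\alpha+2\phi_y$. By \eqref{eq:root}, $\E_\x W=W_0\le3+H_k^2$. Hence
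\[
V^+(R_k)\le\frac{Cd_0(\alpha+H_k^2)}{\alpha^2N}.
\]
Apply \eqref{eq:bblm} and the bound on $\|H_k\|_\ell$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{lemma}[Few Levels Have Many Ties]\label{lem:maximal}
Let $\nu$ be a measure of mass at most one on $[0,\infty)$, and let $\eta\in(0,1]$. For all $\alpha$ outside a set of logarithmic measure at most $\eta$,
\[
\nu\{p:|p/\alpha-1|\le s\}\le12s/\eta\qquad\text{for every }s>0.
\]
\end{lemma}

\begin{proof}
For a measure $\nu'$ of mass at most one on $\mathbb R$, the Hardy--Littlewood inequality \cite[Theorem~7.4]{rudin} says that
\[
\Big\{t:\ \sup_{s>0}\frac{\nu'((t-s,t+s))}{2s}>\frac3\eta\Big\}
\]
has length at most $\eta$. Apply it to the image of $\nu|_{(0,\infty)}$ under the logarithm, with $t=\ln\alpha$. For $s\le1/2$, the condition $|p/\alpha-1|\le s$ implies $|\ln p-\ln\alpha|<2s$, which gives the claim. For $s>1/2$ the claim is trivial.
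\end{proof}

\textbf{Reduction to the mean tie term.} Use Proposition~\ref{prop:abstract} when $W_0\ge1/2$, and \eqref{eq:root} with $|e_k|\le1$ otherwise. In both cases
\[
|e_k|\le2\Big|\frac1N\sum_ig_k(x_0^i)\Big|+2R_k+\frac{CH_k^2}{\sqrt\alpha}.
\]
By Bernstein's inequality, the average has $L^\ell$ norm at most $C\sqrt{d_0\ell/(\alpha N)}+Cd_0\ell/(\alpha N)$. Lemma~\ref{lem:conc} bounds the other terms, using $\|H_k^2\|_\ell=\|H_k\|_{2\ell}^2$. Since $|e_k|\le1$, we may assume $d_0\ell\le\alpha N$. Minkowski's inequality over the depths then gives, for $\ell\ge2$,
\begin{equation}\label{eq:master}
\|Q^\pi_M-Q^\pi_{M_P}\|_\ell\le CG\bigg(\sqrt{\frac{d_0\ell}{\alpha N}}+\frac{\kappa(\alpha)}{\alpha N}+\bar R(\alpha)\bigg),\qquad
\bar R(\alpha)\triangleq\frac1G\sum_k\gamma^k\,\E R_k.
\end{equation}
Markov's inequality with $\ell=2\ln(e/\delta)$ turns \eqref{eq:master} into a bound that holds with probability at least $1-\delta$ and has first term $\eps_0$. Condition \eqref{eq:LR} has not been used so far.

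\textbf{The mean tie term.} Now assume \eqref{eq:LR}, so that $\kappa(\alpha)\le d$. We may assume $\eps\le1$, since the gap is at most $G$. Fix $k$, $y$ and $\omega$, and put $t=|p/\alpha-1|$. By \eqref{eq:iid}, $Y$ is the average of the i.i.d.\ variables $\pm w_k^i(1-\alpha^{-1}\one\{c(x^i_k,a_k)>y\})$. They have mean $-t$ and absolute value at most $d/\alpha$. Their second moment is at most $d(1+p/\alpha^2)\le(d/\alpha)(2+t)$.

Take $\lambda=1/(2\eps)$, so that $\lambda d/(\alpha N)\le1/2$. Since $e^u\le1+u+u^2$ for $u\le1$,
\[
\ln\E[e^{\lambda Y}\mid\omega]\le-\lambda t+\lambda^2\eps^2(2+t)\le\frac12-\frac t{4\eps}.
\]
The inequality $Y^+\le e^{\lambda Y-1}/\lambda$ gives $\E[Y^+\mid\omega]\le2\eps e^{-t/(4\eps)}$. Averaging over $k$, $y$ and $\omega$,
\begin{equation}\label{eq:tie}
\bar R(\alpha)\le2\eps\int e^{-|p/\alpha-1|/(4\eps)}\,\nu(dp).
\end{equation}
This proves \eqref{eq:main}.

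\textbf{Parts (a) and (b).} The integral is at most one, which gives (a). Outside the exceptional set of Lemma~\ref{lem:maximal}, it equals
\begin{equation}\label{eq:layer}
\int_0^\infty e^{-u}\,\nu\{|p/\alpha-1|\le4\eps u\}\,du\le48\,\eps/\eta,
\end{equation}
which gives (b). \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Let $I=[\beta,(1+\eta)\beta]$ and $\Theta=\min\{\eps,\eps^2/\eta\}$. Both $\Theta$ and $\eps_0$ vary by a factor of at most two over $\alpha\in I$. We use the first construction if $\Theta\ge\eps_0$ at $\alpha=\beta$, and the second otherwise. It suffices to prove a gap of order $G\Theta$ in the first case and $G\eps_0$ in the second. In both constructions the state is a static pair $(J,\xi)$ with independent coordinates, and the cost is $\xi$. Taking $C_*$ large makes $\eps$ as small as we need.

\textbf{Ties.} Let $q_0=b_0$. Let $J$ be uniform on $\lfloor d\rfloor$ points, and let every observation equal $J$. Then \eqref{eq:LR} holds. Choose $\xi\in[0,1]$ with $P(\xi>y)=\beta(1+\eta(1-y))$ for $0\le y<1$, so that $\nu$ is uniform on $I$.

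At each depth $k\ge1$, the surviving particles have equal weights and carry $n$ independent copies of $\xi$. Averaged over the root, $n$ has law $1+\mathrm{Bin}(N-1,1/\lfloor d\rfloor)$ under (F) and (S), and $\mathrm{Bin}(N,1/\lfloor d\rfloor)$ under (C). Let $\hat p_n\sim\mathrm{Bin}(n,p)/n$. Since $\psi(s)=(s+\alpha-|s-\alpha|)/(2\alpha)$, the mean of $c_\alpha-\rho_\alpha$ given $n\ge1$ is $\int\mathcal J_n(p)\,\nu(dp)$, where
\[
\mathcal J_n(p)=\frac{\E|\hat p_n-\alpha|-|p-\alpha|}{2\alpha}\ge\frac{(\E|\hat p_n-p|-2|p-\alpha|)^+}{2\alpha}.
\]

Put $n_0=\lceil8N/\lfloor d\rfloor\rceil$. Markov's inequality gives $P(n>n_0)\le1/4$, and $P(n=0)\le e^{-1/\eps^2}$. For $p\in I$ we have $n_0p(1-p)\ge1$, so the fourth central moment of $\hat p_{n_0}$ is at most four times its squared variance. Also, $\E|\hat p_n-p|$ is nonincreasing in $n$, because sample means form a reverse martingale. H\"older's inequality therefore gives, for $1\le n\le n_0$,
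\[
\E|\hat p_n-p|\ge\tfrac12\sqrt{p(1-p)/n_0}\ge c_2\alpha\eps.
\]
So $\mathcal J_n(p)\ge c_2\eps/4$ when $|p-\alpha|\le c_2\alpha\eps/4$. These $p$ have $\nu$-mass at least $\min\{1,c_2\eps/(4\eta)\}$.

The mean of $c_\alpha-\rho_\alpha$ at each depth $k\ge1$ is thus at least $c_3\Theta-e^{-1/\eps^2}$. This is at least $c_3\Theta/2$, because $\Theta\ge\eps^2$ and $\eps$ is small. At depth zero the mean is nonnegative. Since $G-1\ge G/3$,
\[
\E[Q^\pi_M-Q^\pi_{M_P}]\ge c_3G\Theta/6.
\]
The integral in \eqref{eq:tie} is at most $\min\{1,16\eps/\eta\}$, so \eqref{eq:master} gives $\|Q^\pi_M-Q^\pi_{M_P}\|_2\le CG\Theta$. By the Paley--Zygmund inequality, the absolute gap is at least $c_3G\Theta/12$ with probability at least a universal constant. Choose $\delta_*$ below this constant and below $e^{-32}$.

\textbf{Root sampling.} Let $\xi$ be Bernoulli$(\beta)$, and let the observations be constant. Under $b_0$ we have $J=1$, and under $q_0$ this has probability $1/d_0$. Then $r_h=d_0\one\{J=1\}$. Let $n$ be the number of root particles with $J=1$, and let $\hat p$ be their mean cost. By Chebyshev's inequality, $N/(2d_0)\le n\le2N/d_0$ with probability at least $1/2$. Condition on such an $n$. Since $\beta\le\alpha$,
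\[
Q^\pi_M-Q^\pi_{M_P}\ge G(\beta-\hat p)/\alpha.
\]
Define $t\le1/2$ by $t^2\beta n=\ln(1/\delta)/16$, and let $E=\{\hat p\le(1-t)\beta\}$. Let $P'$ be the law of $n$ independent Bernoulli$((1-2t)\beta)$ variables. Chebyshev's inequality gives $P'(E)\ge1-1/(t^2\beta n)\ge1/2$. Moreover,
\[
\E\Big(\frac{dP'}{dP}\Big)^2=\Big(1+\frac{4t^2\beta}{1-\beta}\Big)^n\le\delta^{-1/2}.
\]
Cauchy--Schwarz now yields $P(E)\ge\sqrt\delta/4$. Removing the conditioning, the gap is at least $Gt/2\ge c_4G\eps_0$ with probability at least $\sqrt\delta/8\ge\delta$. \qed

\section{Proof of Theorem~\ref{thm:unbounded}}\label{app:unbounded}

\textbf{Part (a).} In both cases of its definition, $Y\le|W-1|+|S-p|/\max\{p,\alpha\}$. By \eqref{eq:var},
\begin{equation}\label{eq:dom}
\E[Y^+\mid\omega]\le2\sqrt{K_\alpha(h_k)/(\alpha N)}.
\end{equation}
Hence $\bar R(\alpha)\le2\sqrt{\kappa(\alpha)/(\alpha N)}$. Insert this in \eqref{eq:master}. The case $\kappa(\alpha)>\alpha N$ is trivial.

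\textbf{Part (b).} In this part, $\phi_y$ and $H_k$ are defined at level $\beta$. We claim that pointwise
\begin{equation}\label{eq:window}
\int_\beta^{2\beta}Y^+\,d\alpha\le36\,(\phi_y+\phi(W)).
\end{equation}
If $W=0$, then $Y=0$. Otherwise put $\hat p=S/W$ and $t=|\hat p-p|$. The integrand vanishes unless $\alpha$ lies between $p$ and $\hat p$, where it is at most $Wt/\beta$. We may thus assume $\min\{p,\hat p\}\le2\beta$, so that $\hat p+p+\beta\le t+5\beta$. The integral is then at most
\[
\frac{Wt\min\{t,\beta\}}\beta\le6\,\frac{Wt^2}{\hat p+p+\beta}=6\,\frac{(S-pW)^2}{S+(p+\beta)W}.
\]
If $W<1/2$, the last fraction is at most $Wt\le1/2\le3\phi(W)$. If $W\ge1/2$, the inequality $(S-pW)^2\le2(S-p)^2+2p^2(W-1)^2$ bounds it by $4\phi_y+6\phi(W)$. This proves \eqref{eq:window}.

By \eqref{eq:var}, $\int_\beta^{2\beta}\bar R(\alpha)\,d\alpha\le72\kappa(\beta)/N$. Hence $\bar R(\alpha)\le72\kappa(\beta)/(\eta\beta N)$ outside a set of length at most $\eta\beta$. Apply \eqref{eq:master}.

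\textbf{Part (c).} Given $\omega$, the variable $Y$ has mean $-|p/\alpha-1|$ and variance $O(1/N)$. If $p\ne\alpha$, then
\[
\E[Y^+\mid\omega]\le\frac{\mathrm{Var}(Y\mid\omega)}{4|p/\alpha-1|}=O(1/N).
\]
When $\nu\{\alpha\}=0$, dominated convergence with \eqref{eq:dom} gives $\sqrt N\,\E R_k\to0$ for every $k$. Also, $\sqrt N\,\E H_k^2\to0$, and $W_0\to1$ in probability. The first claim follows from \eqref{eq:expansion} and the central limit theorem for $\sum_k\gamma^kg_k(x_0^i)$.

If $q_0=b_0$, then $W_0=1$, and \eqref{eq:expansion} gives $\E[Q^\pi_M-Q^\pi_{M_P}]=G\bar R(\alpha)+O(1/N)$. When $p=\alpha<1$, the variable $Y$ is conditionally an average of centered i.i.d.\ variables of positive finite variance. Then $\liminf\sqrt N\,\E[Y^+\mid\omega]>0$ by the central limit theorem. Fatou's lemma gives the second claim. \qed

\section{Proof of Theorem~\ref{thm:optimal}}\label{app:optimal}

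\textbf{A uniform bound at each node.} Run (C) under $\pi^*$ up to a depth $k\ge1$. For $j\ge k$, let $\Xi_j^*$ be the maximum of $\Xi_j$ over the at most $|A|^D$ continuations $(a_k,\dots,a_j)$, all driven by the same noise. Every strategy follows one of these continuations, so $\Xi_j\le\Xi_j^*$.

Apply Lemma~\ref{lem:mismatch}(i), started from the node $\F_k$, together with Lemma~\ref{lem:sens}. The per-step error is at most one, so the quadratic term can be absorbed into the linear one. For every continuation strategy, the costs-to-go in $M$ and in the PB-MDP therefore differ by at most
\[
B_k\triangleq\frac C{\sqrt\alpha}\sum_{j=k}^D\gamma^{j-k}\,\E[\Xi_j^*\mid\F_k]^{1/2}.
\]
In $M$ the particles are only an independent source of randomness, so strategies do no better than policies. In the PB-MDP they do no better than its optimal Markov policy. Minimizing over strategies with a given first action shows that the optimal action values of the two models at this node differ by at most $B_k$.

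For a fixed continuation, condition on $\omega$ and use \eqref{eq:iid}. The Chernoff bounds for variables in $[0,d]$ are
\[
P(S\ge p+s\mid\omega)\le e^{-Ns^2/(d(2p+s))},\qquad P(S\le p-s\mid\omega)\le e^{-Ns^2/(2dp)}.
\]
They imply $P(N\phi_y>2du\mid\omega)\le2e^{-u}$, and hence $\E[e^{N\phi_y/(4d)}\mid\omega]\le3$. The same holds for $\phi(W_j)$. By convexity, $\E[e^{N\Xi_j/(8d)}\mid\omega]\le3$. A union bound over continuations gives
\[
P\big(N\Xi_j^*>8d(u+D\ln|A|)\mid\omega\big)\le3e^{-u}.
\]
Put $\bar\eps^2=(1+D\ln|A|)\,d/(\alpha N)$. Jensen's and Minkowski's inequalities now give $\E[B_k^4\mid h_k]\le C(G\bar\eps)^4$.

\textbf{Using the action gap.} Let $T_k=B_k\one\{\Gamma_k\le2B_k\}$, so that $T_k\le\min\{B_k,8B_k^4/\Gamma_k^3\}$. Since $\Gamma_k$ is a function of $h_k$, condition \eqref{eq:margin} yields
\begin{equation}\label{eq:T}
\E T_k\le CG\bar\eps\;\E\min\{1,(G\bar\eps/\Gamma_k)^3\}\le CG\bar\eps\int_0^1m\bar\eps\,u^{-1/3}\,du\le C\eps_A.
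\end{equation}

\textbf{Part (a).} Couple the agent with $\pi^*$ until they first disagree. If this happens at depth $k$, the agent's cost-to-go in $M$ exceeds the optimum by at least $\Gamma_k$. It exceeds it by at most $2B_k$, because the agent's strategy is optimal in the PB-MDP. The expected total excess is thus at most $2\sum_{k\ge1}\gamma^k\E T_k\le CG\eps_A$.

\textbf{Part (b).} Let $\mathcal A_k\in[0,G]$ be the amount by which the optimal PB-MDP action value of $\pi^*(h_k)$ at $\bar b_k$ exceeds the optimal value there. Then $\mathcal A_k\le(2B_k-\Gamma_k)^+\le2T_k$. Telescoping the Bellman equation along $\pi^*$ gives
\[
0\le Q^{\pi^*}_{M_P}-Q^*_{M_P}=\sum_{k\ge1}\gamma^k\,\tilde\E_\x\mathcal A_k.
\]
Apply Lemma~\ref{lem:mismatch}(i) to $f=\mathcal A_k/G$, for which $f^2\le f$. It gives $\tilde\E_\x\mathcal A_k\le C(\E_\x\mathcal A_k+GH_k^2)$. By \eqref{eq:var} and \eqref{eq:T},
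\begin{equation}\label{eq:optgap}
\E|Q^{\pi^*}_{M_P}-Q^*_{M_P}|\le CG\eps_A.
\end{equation}

It remains to control the ties of $\pi^*$, which may depend on $\alpha$. For a policy $\pi$ with tie measure $\nu^\pi$, define
\[
\Phi^\pi(u)=\int\min\{p,u\}\,\nu^\pi(dp),\qquad\Phi^*(u)=\inf_\pi\Phi^\pi(u),\qquad u>0.
\]
By \eqref{eq:choquet}, $\Phi^\pi(\alpha)=\alpha Q^\pi_M/G$. The function $\Phi^*$ is concave, nondecreasing and $1$-Lipschitz. Hence $\nu^*=-(\Phi^*)''$ is a measure of mass at most one, and it does not depend on $\alpha$.

We have $\Phi^{\pi^*}\ge\Phi^*$, with equality at $\alpha$. For $s<1/2$, compare the second differences of these two functions at $\alpha$ with step $2s\alpha$:
\[
\int(2s\alpha-|p-\alpha|)^+\,\nu^{\pi^*}(dp)\le\int(2s\alpha-|p-\alpha|)^+\,\nu^*(dp).
\]
Thus $\nu^{\pi^*}\{|p/\alpha-1|\le s\}\le2\nu^*\{|p/\alpha-1|\le2s\}$. Outside the exceptional set that Lemma~\ref{lem:maximal} assigns to $\nu^*$, this is at most $48s/\eta$. For $s\ge1/2$ the same bound is trivial.

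We may again assume $\eps\le1$. As in \eqref{eq:layer}, inequality \eqref{eq:tie} gives $\bar R(\alpha)\le C\eps^2/\eta$ for $\pi^*$. Since $Q^{\pi^*}_M=Q^*_M$, combining \eqref{eq:master} at $\ell=2$ with \eqref{eq:optgap} proves (b). \qed

\end{document}
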